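# The Communication Cost of Divide-and-Conquer for the Accelerated Failure Time Model with Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Accelerated failure time model; communication complexity; divide-and-conquer; local Kaplan–Meier estimator; minimax rate; oracle property.

*MSC 2010:* Primary 62N02; secondary 62C20, 68Q11

*Abstract:* Suppose that $n$ right-censored observations are split equally among $K$ sites. We ask how much the sites must communicate with a coordinator to fit an accelerated failure time model when the errors are heteroscedastic and censoring depends on the covariates. The number $p$ of covariates is fixed, their density is bounded above and below, and time is restricted to a finite horizon. The failure and censoring hazards are bounded, with Hölder orders $s>0$ and $r\ge0$ in the covariates. When $r=0$ and $s\ge p/2$, there is an abrupt transition. If $K=O(n^{1-p/(2s)})$, one message of $O(\log n)$ bits per site gives root-$n$ consistency and consistent variable selection. If $K$ is of larger order, every uniformly root-$n$ consistent protocol must exchange a constant number of bits *per subject*, however many rounds it uses. For smooth censoring with $s+r\ge p/2>\min(s,r)$, the cost changes from logarithmic to polynomial at the exponent $1-p/\{2(s+r)\}$. For $r=0$ we also find the minimax rate, up to a factor $n^{o(1)}$, for all $K\le n/3$ and all budgets of at least $(\log n)^3$ bits per site. When $r\le s$, the lower bounds extend to censored median regression.

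## 1. INTRODUCTION

Large time-to-event datasets are often stored at many sites that cannot pool their records. The divide-and-conquer (DAC) approach asks each site for a short summary and combines the summaries centrally. Its basic theoretical question is how large the number of sites $K$ can be, relative to the total sample size $n$, before the accuracy of a pooled analysis is lost.

Averaging local estimators usually requires a restriction on $K$. Zhang, Duchi & Wainwright (2013) studied this for M-estimators, Zhao, Cheng & Liu (2016) for partially linear models, and Volgushev, Chao & Cheng (2019) for quantile regression. These restrictions concern particular methods, and a few further rounds of communication often relax or remove them (Chen, Liu & Zhang, 2019; Jordan, Lee & Yang, 2019). Iterative methods now exist for the Cox model (Bayle, Fan & Lou, 2023) and for censored quantile regression (Sit & Xing, 2023; Huang et al., 2026).

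Lower bounds that apply to all methods are known for high-dimensional parameters (Braverman et al., 2016; Acharya et al., 2020), for whole regression functions (Zhu & Lafferty, 2018; Szabó & van Zanten, 2020), and for one-round nonparametric tests (Szabó, Vuursteen & van Zanten, 2023). They do not settle whether a fixed number of regression coefficients can be expensive to estimate from censored data.

For the accelerated failure time (AFT) model with conditionally mean-zero errors, Su, Yin, Zhang & Zhao proposed a one-round adaptive LASSO based on Kaplan–Meier weights. They state an oracle property for $K=O(n^\alpha)$ with any $\alpha<1$. They assume that the failure and censoring times are independent, and they suggest local Kaplan–Meier weights (Dabrowska, 1989; Wang & Wang, 2009) as a way to drop that assumption. We ask whether any method can then retain their range of $K$.

In general none can. Let the failure and censoring hazards have Hölder orders $s$ and $r$ in the $p$ covariates, with $s+r\ge p/2$, and put
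$$\alpha^*=1-\frac{p}{2(s+r)}.$$
Under the boundedness and finite-horizon conditions of Section 3, we prove the following.

1. For $K=O(n^{\alpha^*})$, one round with $O(\log n)$ bits per site gives root-$n$ consistency and consistent selection.
2. Let $r=0$, so that no smoothness of the censoring mechanism is assumed. If $K/n^{\alpha^*}\to\infty$, uniform root-$n$ consistency requires at least a constant times $n$ bits in total. This holds for every protocol between the sites and a coordinator, with any number of rounds. Up to logarithmic factors, it is the cost of transmitting all the records.
3. If $r>0$ and $\min(s,r)<p/2$, the cost per site is still polynomial for $K\asymp n^\alpha$ with $\alpha^*<\alpha<1$.

For $r=0$ and any $s>0$, we also determine the trade-off among accuracy, number of sites and communication, up to a factor $n^{o(1)}$, for budgets of at least $(\log n)^3$ bits. To our knowledge, these are the first results showing that a restriction on $K$ in a fixed-dimensional censored regression survives unlimited interaction.

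Several ingredients come from earlier work. Our estimator uses the doubly robust transformation of Rubin & van der Laan (2007). It fits the two nuisance functions on separate folds with undersmoothing, as Newey & Robins (2018) and McClean et al. (2024) do for uncensored pooled data. Our lower bounds use mixtures over small cells (Robins et al., 2009) and moment matching (Lepski, Nemirovski & Spokoiny, 1999). They also use a two-party inequality of Hadar et al. (2019), which builds on Liu, Cuff & Verdú (2017), and the idea in Hadar et al. of absorbing a baseline dependence into shared randomness.

Two steps are new. One reduces a problem with many identically distributed sites to two-party correlation testing. The other constructs least favourable laws that match moments to any given order while satisfying the regression model at every covariate value.

Section 2 introduces the model, the protocols and the estimator. Section 3 states the main results, Section 4 treats median regression, and Section 5 discusses their scope. All proofs are in the Appendix.

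## 2. METHODS

### 2.1. The AFT model

Let $Z\in[0,1]^p$ be the covariate vector and $X=(1,Z^\top)^\top$. Let $T$ be the log failure time, restricted to a study horizon and rescaled to $[0,1]$. The model is
$$T=X^\top\beta+\epsilon,\qquad \beta=(\beta_0,\dots,\beta_p)^\top,$$
where the law of $\epsilon$ may depend on $Z$. With $C$ the censoring time on the same scale, we observe $n$ independent copies of $(Y,\delta,Z)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Each of $K$ sites holds $m=n/K$ of them.

### 2.2. Communication protocols

A coordinator, who holds no data, communicates with the sites through *exchanges*. In one exchange it chooses a site and sends it a bit, and the site returns a bit. The coordinator's actions may depend on all earlier exchanges. A site's reply may depend on its data and on its own conversation so far. All parties share unlimited randomness, and computation is unrestricted.

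A protocol has *budget* $B\ge1$ if site $k$ takes part in at most $B_k$ exchanges, for fixed integers with $\sum_kB_k\le KB$. The coordinator computes its output from the transcript and the shared randomness. This covers one-round summaries, iterative gradient or Newton methods, and transmission of subsamples. A broadcast is charged to each site that receives it.

### 2.3. The DAC procedure

Assume $m\ge3$ and fix an integer $D\ge1$. Each site forms three folds of size $\lfloor m/3\rfloor$.

Consider one fold, a time $t$ and a point $z$. Call a radius $x\in[0,1]$ admissible if there are weights $w_i$, supported on $\{i:Y_i\ge t,\ |Z_i-z|_\infty\le x\}$, such that
$$\sum_i|w_i|\le2,\qquad \sum_iw_iP(Z_i)=P(z)\quad\text{for all polynomials }P\text{ of degree at most }D.\tag{1}$$
Let $\rho(t,z)$ be the smallest admissible radius, and let $w_i(t,z)$ be the corresponding weights of least Euclidean norm. If no radius is admissible, put $\rho(t,z)=2$ and $w_i(t,z)=0$. The neighbourhood thus widens as subjects leave the risk set.

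Let $N_i^T(t)=I(Y_i\le t,Y_i<1,\delta_i=1)$ and $N_i^C(t)=I(Y_i\le t,\delta_i=0)$. From the first fold, compute
$$\widehat S(t,t'|z)=\prod_{t<v\le t'}\Big\{1-\sum_iw_i(v,z)\,dN_i^T(v)\Big\},\qquad \widehat Q(t|z)=t+\int_t^1\widehat S(t,t'|z)\,dt'.$$
From the second fold, with its own weights, compute
$$\widehat W(t|z)=\prod_{v\le t}\Big\{1+\sum_iw_i(v,z)\,dN_i^C(v)\Big\}.$$
Here $\widehat Q$ targets $E(T\mid T\ge t,Z=z)$ and $\widehat W$ targets $1/P(C\ge t\mid Z=z)$. Each subject in the third fold receives the synthetic response
$$Y^*=\{\delta Y+(1-\delta)\widehat Q(Y|Z)\}\widehat W(Y|Z)-\int_{(0,Y]}\widehat Q(t|Z)\,d\widehat W(t|Z).\tag{2}$$

**Algorithm 1** One-round DAC with covariate-dependent censoring

*Step 1.* Site $k$ computes the averages $\widehat\Sigma_k$ of $XX^\top$ and $\widehat b_k$ of $XY^*$ over its third fold. It sends their entries, truncated to $[-n,n]$ and rounded to multiples of $1/n$.

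*Step 2.* The coordinator averages the messages to obtain $\widehat\Sigma$ and $\widehat b$. It sets $\widetilde\beta=\widehat\Sigma^{-1}\widehat b$, or $\widetilde\beta=0$ if $\widehat\Sigma$ is singular.

*Step 3.* As in Su et al., it applies the adaptive LASSO (Zou, 2006) once:
$$\widehat\beta_{\rm DAC}=\arg\min_{v}\Big\{(v-\widetilde\beta)^\top\widehat\Sigma(v-\widetilde\beta)+\zeta\sum_{j=0}^p|v_j|/|\widetilde\beta_j|\Big\}.$$

This protocol has budget $O(\log n)$.

## 3. THEORETICAL PROPERTIES

For $s>0$, let $s_0$ be the largest integer strictly below $s$. The Hölder norm $\|\cdot\|_s$ is the maximum of the sup norms of the derivatives of order at most $s_0$ and the $(s-s_0)$-Hölder seminorms of those of order $s_0$. We write $\|\cdot\|_0$ for the sup norm.

Fix $p$, $s>0$, $r\ge0$ and $L\ge2$. Let $\mathcal P(s,r)$ be the class of laws satisfying the following conditions.

(A1) $E(\epsilon\mid Z)=0$.

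(A2) $T$ and $C$ are independent given $Z$.

(A3) $Z$ has a density on $[0,1]^p$ with values in $[1/L,L]$.

(A4) $T\le1$, and for $0\le t\le1$,
$$S(t|z):=P(T\ge t\mid z)=e^{-\int_0^t\lambda(v|z)dv},\qquad G(t|z):=P(C\ge t\mid z)=e^{-\int_0^t\mu(v|z)dv}.$$

(A5) $\|\lambda(t|\cdot)\|_s\le L$ and $\|\mu(t|\cdot)\|_r\le L$ for every $t$.

As in restricted mean regression, a positive fraction of subjects is followed to the horizon, so $\beta$ is identified. Define
$$R_n(K,B)=\inf\ \sup_{\mathcal P(s,r)}E\|\widehat\beta-\beta\|,$$
where the infimum is over all protocols with budget $B$ and all outputs $\widehat\beta$. Constants in $\lesssim$ and $\gtrsim$ do not depend on $n$, $K$ or $B$.

Let $\Sigma=E(XX^\top)$ and $\mathcal A=\{j:\beta_j\ne0\}$.

**Theorem 1.** *Suppose that (A1)–(A5) hold, $m\ge3$ and $D\ge\max(s,r)$.*

*(i) After truncation of its coordinates to $[-1,1]$, the estimator $\widetilde\beta$ satisfies*
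$$\sup_{\mathcal P(s,r)}E\|\widetilde\beta-\beta\|\lesssim n^{-1/2}+m^{-(s+r)/p}.$$
*In particular, its risk is $O(n^{-1/2})$ when $K=O(n^{\alpha^*})$.*

*(ii) Fix a law in $\mathcal P(s,r)$. If $K=O(n^{\alpha^*})$, $\sqrt n\zeta\to0$ and $n\zeta\to\infty$, then $\widehat\beta_{\rm DAC}$ is root-$n$ consistent and has support $\mathcal A$ with probability tending to one. On $\mathcal A$ it differs from the oracle estimator $\widehat\Sigma_{\mathcal{AA}}^{-1}\widehat b_{\mathcal A}$ by $o_P(n^{-1/2})$.*

*(iii) If in addition $K\to\infty$ and $K=o(n^{\alpha^*})$, then the bounded Lipschitz distance between the law of $\sqrt n(\widehat\beta_{\rm DAC}-\beta)_{\mathcal A}$ and $N(0,\Sigma_{\mathcal{AA}}^{-1}\Xi_{n,\mathcal{AA}}\Sigma_{\mathcal{AA}}^{-1})$ tends to zero. Here $\Xi_n=m\operatorname{Var}(\widehat b_1-\widehat\Sigma_1\beta)$ is bounded.*

If censoring does not depend on $Z$, then (A5) holds for every $r$, and a large enough $D$ accommodates any given $\alpha<1$. Our main result shows what happens beyond $\alpha^*$ when censoring does depend on $Z$.

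**Theorem 2.** *Let $s+r\ge p/2$, and suppose that $R_n(K,B)=O(n^{-1/2})$ along sequences $K=K_n$ and $B=B_n$.*

*(i) If $r=0$ and $K/n^{\alpha^*}\to\infty$, then $\liminf B/m>0$. Equivalently, $KB\gtrsim n$.*

*(ii) If $K\asymp n^\alpha$ with $\alpha^*<\alpha<1$, then for every $\eta>0$,*
$$B\gtrsim m^{1-2\min(s,r)/p-\eta}.$$

*The same conclusions hold for any protocol that, for some fixed $M$, distinguishes $\beta_1=0$ from $|\beta_1|\ge Mn^{-1/2}$ with both error probabilities at most $1/3$ uniformly over $\mathcal P(s,r)$.*

For example, take $p=6$, $s=4$ and $r=0$. With $K\asymp n^{1/4}$, each site needs only $O(\log n)$ bits. With $K\asymp n^{1/4}\log\log n$, the sites need on average at least a constant times $n^{3/4}/\log\log n$ bits.

This cost is due entirely to the unknown censoring law. If $G$ were known, regressing $\delta Y/G(Y|Z)$ on $X$ would give the root-$n$ rate in one round for every $K$.

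The next theorem gives the best accuracy for a given budget, including cases where the root-$n$ rate is out of reach.

**Theorem 3.** *Let $r=0$, $s>0$ and $\eta>0$. For all large $n$, all $K\le n/3$ and all $B\ge(\log n)^3$,*
$$R_n(K,B)\lesssim n^{-1/2}+n^{-s/p}+\min\Big\{m^{-s/p},\ \Big(\frac{\log n}{KB}\Big)^{1/2}\Big\},$$
$$R_n(K,B)\gtrsim n^{-1/2}+n^{-s/p-\eta}+\min\Big\{m^{-s/p}n^{-\eta},\ \Big(\frac1{KB}\Big)^{1/2}\Big\}.$$

The upper bound is attained by the better of two one-round methods. One is Steps 1–2 of Algorithm 1. The other pools the records whose covariates lie in a few small regions. Neither interaction nor more elaborate summaries can improve on these two methods by a power of $n$.

## 4. APPLICATION TO CENSORED MEDIAN REGRESSION

Local Kaplan–Meier weights are widely used when a single conditional quantile is assumed to be linear (Wang & Wang, 2009; Sit & Xing, 2023). The same obstruction applies there.

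**Theorem 4.** *Replace (A1) by $P(T\ge X^\top\beta\mid Z)=1/2$, and let $r\le s$. Then Theorem 2 and the lower bound in Theorem 3 remain valid.*

Suppose also that $r<p/2\le s+r$ and $K\asymp n^\alpha$ with $\alpha^*<\alpha<1$. Then no algorithm with polylogarithmically many rounds of polylogarithmic messages is uniformly root-$n$ consistent in this model. We do not prove matching upper bounds for the median.

## 5. CONCLUDING REMARKS

The transition has a simple explanation. A site with $m$ subjects cannot see how censoring varies at scales much finer than $m^{-1/p}$. Variation at those scales can conceal a change in $\beta$ of order $m^{-(s+r)/p}$. The pooled data can reveal the change, but only through comparisons of neighbouring subjects held at different sites. When $r=0$, each exchanged bit supplies at most a constant multiple of one subject's information about it.

The results have several limits. The dimension is fixed, and the constants may grow quickly with $p$ and $D$. Algorithm 1 establishes attainability; we claim neither semiparametric efficiency nor good finite-sample behaviour for it. The lower bounds charge for messages in both directions, so they do not cover free broadcasts. They use heteroscedastic errors and do not apply to the submodel in which $\epsilon$ is independent of $Z$. For $r>0$, we have not shown that the exponent of $m$ in Theorem 2(ii) is attainable, and that bound is vacuous when $\min(s,r)\ge p/2$.

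## BIBLIOGRAPHY

Acharya, J., Canonne, C. L., Sun, Z., & Tyagi, H. (2020). Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

Bayle, P., Fan, J., & Lou, Z. (2023). Communication-efficient distributed estimation and inference for Cox's model. arXiv:2302.12111.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., & Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proceedings of STOC 2016*.

Chen, X., Liu, W., & Zhang, Y. (2019). Quantile regression under memory constraint. *Annals of Statistics* **47**, 3244–3273.

Dabrowska, D. M. (1989). Uniform consistency of the kernel conditional Kaplan–Meier estimate. *Annals of Statistics* **17**, 1157–1167.

Hadar, U., Liu, J., Polyanskiy, Y., & Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proceedings of STOC 2019*; arXiv:1901.09100.

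Huang, Y., Ma, H., Zhang, B., & Zheng, Q. (2026). Censored quantile regression for streaming data. arXiv:2612.04839.

Jordan, M. I., Lee, J. D., & Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association* **114**, 668–681.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Liu, J., Cuff, P., & Verdú, S. (2017). Secret key generation with limited interaction. *IEEE Transactions on Information Theory* **63**, 7358–7381.

McClean, A., Balakrishnan, S., Kennedy, E. H., & Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

Newey, W. K. & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

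Rubin, D. & van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *International Journal of Biostatistics* **3**, Article 4.

Sit, T. & Xing, Y. (2023). Distributed censored quantile regression. *Journal of Computational and Graphical Statistics* **32**.

Su, W., Yin, G., Zhang, J., & Zhao, X. Divide-and-conquer for accelerated failure time model with massive time-to-event data. *The Canadian Journal of Statistics*.

Szabó, B. & van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *Annals of Statistics* **48**, 2347–2380.

Szabó, B., Vuursteen, L., & van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Annals of Statistics* **51**, 909–934.

Volgushev, S., Chao, S.-K., & Cheng, G. (2019). Distributed inference for quantile regression processes. *Annals of Statistics* **47**, 1634–1662.

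Wang, H. J. & Wang, L. (2009). Locally weighted censored quantile regression. *Journal of the American Statistical Association* **104**, 1117–1128.

Zhang, Y., Duchi, J. C., & Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research* **14**, 3321–3363.

Zhao, T., Cheng, G., & Liu, H. (2016). A partially linear framework for massive heterogeneous data. *Annals of Statistics* **44**, 1400–1437.

Zhu, Y. & Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. arXiv:1803.01302.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.

## APPENDIX

We begin with four lemmas. The first gives the upper bounds and the other three give the lower bounds. Throughout, $c$ denotes a positive constant, TV is total variation distance, and KL is Kullback–Leibler divergence.

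**Lemma A.1.** *Under (A2)–(A5), with $m\ge3$ and $D\ge\max(s,r)$,*
$$\sup_z|E(Y^*\mid Z=z)-E(T\mid Z=z)|\lesssim m^{-(s+r)/p},\qquad E\|\widehat b_k-E\widehat b_k\|^4\lesssim m^{-2}.$$

*Proof.* **Radius.** Risk sets shrink with time, so $\rho(t,z)\le\rho(z):=\rho(1,z)$. For $x\le1$, the box $\{z'\in[0,1]^p:|z'-z|_\infty\le x\}$ has volume at least $x^p$. Divide each side into $4pD^2$ equal parts. By Markov's inequality for derivatives of polynomials, a polynomial $P$ of degree at most $D$ oscillates on each sub-box by at most half its sup norm on the box.

If each sub-box contains a subject with $Y_i=1$, it follows that $|P(z)|\le2\max_i|P(Z_i)|$, the maximum being over these subjects. The Hahn–Banach theorem then supplies weights satisfying (1). A subject falls in a given sub-box and has $Y_i=1$ with probability at least $cx^p$. Since $\rho(z)\le2$, we obtain
$$P\{\rho(z)>x\}\lesssim\exp(-cmx^p)\qquad(x>0).\tag{A.1}$$

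**Moments.** Put $V_T(t)=\prod_{v\le t}\{1+\sum_i|w_i(v,z)|\,dN_i^T(v)\}$, and define $V_C$ similarly on the second fold. The weights are predictable and vanish off the risk set. For an integer $j\ge1$, the compensator of $V_T^j$ therefore has derivative at most
$$LV_T^j\sum_i\{(1+|w_i|)^j-1\}\lesssim V_T^j.$$
By Gronwall's inequality, every moment of $V_T=V_T(1)$ is bounded, also conditionally on the covariates. The same holds for $V_C$. Moreover $|\widehat S|,|\widehat Q|\le V_T$, while $V_C$ bounds both $|\widehat W|$ and its total variation. Hence $|Y^*|\le2V_TV_C$.

**Bias.** By (1) and Taylor's theorem,
$$\Big|\sum_iw_i(t,z)\lambda(t|Z_i)-\lambda(t|z)\Big|\lesssim\rho(z)^s.\tag{A.2}$$
This is trivial when no radius is admissible. The analogous bound for $\mu$ is $\rho(z)^r$.

Suppress $z$, and write $\bar Q=E\widehat Q$ and $\bar W=E\widehat W$. Taking compensators, and using (A.1) and the Cauchy–Schwarz inequality, gives almost everywhere
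$$\partial_{t'}E\widehat S(t,t')=-\lambda(t')E\widehat S(t,t')+O(m^{-s/p}),\qquad \bar W'=\mu\bar W+O(m^{-r/p}).$$
Solving the first equation yields $\sup_t|\bar Q-Q|\lesssim m^{-s/p}$, where $Q(t)=t+\int_t^1S(t')/S(t)\,dt'$.

Let $H=SG$. Since the folds are independent, (2) gives
$$E(Y^*\mid z)=\int_0^1H(\lambda t+\mu\bar Q)\bar W\,dt+H(1)\bar W(1)-\int_0^1H\bar Q\bar W'\,dt.$$
Now $Q'=\lambda(Q-t)$, so $(HQ)'=-H(\lambda t+\mu Q)$. Also $Q(1)=1$, $Q(0)=E(T\mid z)$ and $H(0)=\bar W(0)=1$. Integration by parts gives
$$E(Y^*\mid z)-E(T\mid z)=\int_0^1H(\bar Q-Q)(\mu\bar W-\bar W')\,dt=O(m^{-(s+r)/p}).$$

**Fluctuation.** Let $\Psi$ be the conditional mean of $\widehat b_k$ given the first two folds. Conditionally on those folds, $\widehat b_k$ is an average of independent terms. Since $EY^{*4}\lesssim1$, we have $E\|\widehat b_k-\Psi\|^4\lesssim m^{-2}$.

Let $\Psi_{-i}$ and $\rho_{-i}$ be computed after deleting subject $i$ from its training fold. If $|Z_i-z|_\infty>\rho_{-i}(z)$, the deletion changes none of the weights at $z$. Also, $\rho_{-i}$ is independent of $Z_i$ and satisfies (A.1). Write $\Psi$ as an integral over $z$. The Minkowski and Cauchy–Schwarz inequalities then give
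$$\{E(\|\Psi-\Psi_{-i}\|^4\mid Z_i)\}^{1/4}\lesssim\int P\{\rho_{-i}(z)\ge|Z_i-z|_\infty\mid Z_i\}^{1/8}dz\lesssim m^{-1}.$$
The Doob martingale differences of $\Psi$ thus have $L^4$ norm $O(m^{-1})$. Burkholder's inequality gives $E\|\Psi-E\Psi\|^4\lesssim m^{-2}$. ■

The next lemma uses the following result of Hadar et al. (2019, equation (10), a consequence of their Theorems 4 and 5).

> Alice and Bob hold sign vectors $U$ and $V$. The coordinate pairs are i.i.d., with uniform marginals and correlation $\xi$. For any interactive protocol with transcript $\Pi$,
> $$\mathrm{KL}(P^\xi_{U,\Pi}\,\|\,P^0_{U,\Pi})\le\xi^2I(\Pi;U,V).\tag{A.3}$$

For a transcript of $b$ bits, the right side is at most $\xi^2b\log2$. By conditioning, this last bound also holds when independent shared randomness is allowed and is adjoined to $(U,\Pi)$.

Consider now the following experiment. The covariates are uniform on $[0,1]^p$. The cube contains finitely many disjoint cells, each of volume at most $\kappa/m$. The cells carry independent hidden labels with law $\pi$ on a finite set $\Omega$, and the labels are common to all sites. Given the labels, subjects are independent.

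Under hypothesis $i\in\{0,1\}$, a subject at $z$ in a cell labelled $\omega$ has outcome $o=(Y,\delta)$ with density $f^i_\omega(o|z)$ relative to a fixed probability kernel. Outside the cells the density is one.

**Lemma A.2.** *Let $q\ge d\ge1$ be integers. Suppose that $|f_\omega^i-1|\le u\le1/2$ and $|f^1_\omega-f^0_\omega|\le\varepsilon$. Suppose also that, for any $g\le d$ subjects in the same cell,*
$$\sum_\omega\pi(\omega)\prod_{j=1}^gf^0_\omega(o_j|z_j)=\sum_\omega\pi(\omega)\prod_{j=1}^gf^1_\omega(o_j|z_j).\tag{A.4}$$
*For any protocol with budget $B$, the two laws of the transcript and shared randomness satisfy*
$$\mathrm{TV}^2\lesssim\varepsilon^2(KB+nu^2\kappa^d+n\kappa^q).$$
*The constant depends only on $q$ and $|\Omega|$. If $K=1$, the bound holds for the full data with $KB$ replaced by $1$.*

*Proof.* We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is trivial.

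**Step 1: remove what a site can detect alone.** Condition on the covariates. Call the subjects of one site in one cell a *group*. For a group of size $g$, let $J^i_\omega$ be the product of its $g$ densities, and put
$$\Delta=\sum_\omega\pi(\omega)(J^1_\omega-J^0_\omega),\qquad J^*_\omega=\begin{cases}J^1_\omega-\Delta,&g\le q,\\ J^0_\omega,&g>q.\end{cases}$$
For $g\le q$ we have $2^{-q}\le J_\omega^i\le2^q$ and $|J^*_\omega-J^0_\omega|\lesssim\varepsilon$. As $\Delta$ integrates to zero, $J^*_\omega$ is a positive density. For every group,
$$\sum_\omega\pi(\omega)J^*_\omega=\sum_\omega\pi(\omega)J^0_\omega=:\bar J.\tag{A.5}$$
Let $P^0$, $P^1$ and $P^*$ be the corresponding laws of the whole experiment, with groups independent given the labels and covariates.

By (A.4), $\Delta=0$ when $g\le d$. When $d<g\le q$, expand $J^i_\omega$ in products of the factors $f^i_\omega-1$. Products of at most $d$ factors cancel in $\Delta$. Every other product has at least two factors, so it changes by $O(u\varepsilon)$ between the hypotheses. Hence $|\Delta|\lesssim u\varepsilon$, and the chi-square bound gives $\mathrm{KL}(J^*_\omega\|J^1_\omega)\lesssim u^2\varepsilon^2$. When $g>q$, this divergence is at most $2g\varepsilon^2$.

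The expected number of subjects in groups of size greater than $j$ is at most $n\binom{m-1}{j}(\kappa/m)^j\le n\kappa^j$. Therefore
$$\mathrm{KL}(P^*\|P^1)\lesssim\varepsilon^2(nu^2\kappa^d+n\kappa^q).\tag{A.6}$$
If $K=1$, each label affects only one group. By (A.5), the data then have the same law under $P^*$ and $P^0$. Pinsker's inequality proves the last assertion of the lemma.

**Step 2: separate the sites.** Pad the protocol so that site $k$ has exactly $B_k$ exchanges. Let $\mathcal E$ consist of the covariates, the labels and the protocol's shared randomness. Given $\mathcal E$, the sites are independent. For $i\in\{0,*\}$, a transcript $\mathbf t$ therefore has conditional probability
$$I(\mathbf t)\prod_{k=1}^KF_k^i(\mathbf t_k).$$
Here $I(\mathbf t)$ indicates that the coordinator's actions in $\mathbf t$ follow the protocol. The factor $F^i_k(\mathbf t_k)$ is the conditional probability that site $k$ gives the replies in its conversation $\mathbf t_k$ when sent the queries in it.

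Let $P^{*,k}$ be the law under which site $k$ uses $J^0$ and all other sites use $J^*$. Write $\Pi$ for the transcript. The factorization gives the identity
$$\mathrm{KL}(P^*_{\mathcal E,\Pi}\|P^0_{\mathcal E,\Pi})=\sum_kE^*\log\frac{F_k^*(\Pi_k)}{F_k^0(\Pi_k)}=\sum_k\mathrm{KL}(P^*_{\mathcal E,\Pi}\|P^{*,k}_{\mathcal E,\Pi}).\tag{A.7}$$

**Step 3: simulate one site from correlated signs.** Fix $k$, and draw all covariates from shared randomness. Alice will generate the labels, and Bob will generate the outcomes at site $k$.

In a cell where this site's group is empty or has more than $q$ members, $J^*=J^0$. There the label and outcomes are drawn jointly from shared randomness.

Each other cell receives its own sign pair $(U,V)$ with correlation $\xi$. Put $c_0=4^{-q}/2$, so that $J^0_\omega\ge2c_0\bar J$. Choose a constant $M$ with $|J^*_\omega-J^0_\omega|\le M\varepsilon\bar J$. A shared coin selects one of two procedures.

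- With probability $1-c_0$, the label and outcomes are drawn from shared randomness with joint density $\pi(\omega)(J^0_\omega-c_0\bar J)/(1-c_0)$.
- With probability $c_0$, a shared index $\omega'$ is drawn uniformly from $\Omega$. Alice draws the label and, independently, Bob draws the outcomes, from the respective densities
$$\pi(\omega)\big[1+U\{I(\omega=\omega')-\pi(\omega')\}\big]\qquad\text{and}\qquad\bar J+V\,\frac{J^*_{\omega'}-J^0_{\omega'}}{M\varepsilon}.$$

All three expressions are probability densities. Average over the coin, the signs and $\omega'$. By (A.5), the joint density of the label and outcomes is
$$\pi(\omega)\Big\{J^0_\omega+\frac{c_0\xi}{|\Omega|M\varepsilon}(J^*_\omega-J^0_\omega)\Big\}.$$
This equals $\pi(\omega)J^0_\omega$ when $\xi=0$. It equals $\pi(\omega)J^*_\omega$ when $\xi=|\Omega|M\varepsilon/c_0$, which is at most one for small $\varepsilon$.

Alice knows all the labels. She generates the other sites' data from $J^*$ and runs those sites and the coordinator herself. Her conversation with Bob has $2B_k$ bits. Include all auxiliary random seeds in the shared randomness. Then $(\mathcal E,\Pi)$ is a function of that randomness, Alice's signs and her conversation with Bob.

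By (A.3) and data processing, the $k$th term of (A.7) is $O(\varepsilon^2B_k)$. Summing over $k$ gives $O(\varepsilon^2KB)$. Combining this with (A.6), Pinsker's inequality and the triangle inequality completes the proof. ■

Below, $\circ$ denotes the coordinatewise product.

**Lemma A.3.** *For each integer $d\ge1$ and each $u_0\in(0,1)$, there are finitely supported random vectors $y,a^0,a^1\in\mathbb R^{d+1}$ such that $|y_l-1|\le u_0$, $\sum_la_l^0=0$, $\sum_la_l^1=1$, and*
$$EP(y,y\circ a^0)=EP(y,y\circ a^1)$$
*for every polynomial $P$ of degree at most $d$.*

*Proof.* Let $y_1,\dots,y_{d+1}$ be independent and uniform on $d+1$ points of $[1-u_0,1+u_0]$. Independently, let $a_1,\dots,a_d$ be i.i.d. uniform on $\{0,\dots,d\}$, and put $a_{d+1}=-\sum_{l\le d}a_l$.

Let $\Phi(y,e)$ be the vector of all monomials of degree at most $d$ that contain at least one coordinate of $e$. Define
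$$\Phi^\circ=\Phi(y,y\circ a)-E\{\Phi(y,y\circ a)\mid y\},\qquad\Gamma=E(\Phi^\circ\Phi^{\circ\top}).$$

We claim that $\Gamma$ is nonsingular. Suppose that $v^\top\Phi^\circ=0$ almost surely, and put $P=v^\top\Phi$. On the support, $P(y,y\circ a)$ does not depend on $a$, so it equals $P(y,0)=0$. It has degree at most $d$ in each of $y_1,\dots,y_{d+1},a_1,\dots,a_d$, and hence vanishes identically in these variables.

Thus $P(y,e)=0$ whenever the $y_l$ are nonzero and $\sum_le_l/y_l=0$. Consequently the linear form
$$\sum_{l=1}^{d+1}e_l\prod_{j\ne l}y_j$$
divides $P$ in $\mathbb R(y)[e]$. Its coefficients have no common factor, so by Gauss's lemma it divides $P$ in $\mathbb R[y,e]$. Its total degree is $d+1$, which forces $P=0$ and $v=0$. This proves the claim.

For small $x>0$, put $a^+=a+(x,0,\dots,0)^\top$ and
$$v=\Gamma^{-1}E\{\Phi(y,y\circ a^+)-\Phi(y,y\circ a)\}=O(x).$$
Then $1+v^\top\Phi^\circ$ is positive and has conditional mean one given $y$. Given $y$, draw $a^-$ from the law of $a$ reweighted by this factor. We obtain
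$$E\Phi(y,y\circ a^-)=E\Phi(y,y\circ a)+\Gamma v=E\Phi(y,y\circ a^+).$$
Monomials in $y$ alone match trivially. Rescaling $e$ preserves all these equalities, so we may take $a^0=a^-/x$ and $a^1=a^+/x$. ■

Call $\theta>0$ *undetectable* if there are two priors on $\mathcal P(s,r)$, with $\beta_1=0$ under one and $\beta_1=\theta$ under the other, such that every protocol with budget $B$ has output laws within TV distance $1/4$. In that case the two error probabilities of any test sum to at least $3/4$. By Le Cam's argument, $R_n(K,B)\ge\theta/6$.

**Lemma A.4.** *Let $0<h\le1$, $\kappa=mh^p$ and $\gamma=\min(s,r)$, and fix integers $d,q\ge1$. For a constant $c>0$ not depending on $n,K,B,h$, the following values are undetectable:*

*(a) if $r=0$,* $\quad\theta=c\min\{h^s,\ (KB+n\kappa^d)^{-1/2}\}$;

*(b) for any $r\ge0$,* $\quad\theta=c\min\{h^{s+r},\ h^\gamma(KB+nh^{2\gamma}\kappa+n\kappa^q)^{-1/2}\}$.

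*The same holds for procedures based on the pooled data, with $m=n$ and with $KB$ replaced by $1$.*

*Proof.* **A family of laws.** Let $Z$ be uniform. Put $\ell=d+1$ in case (a) and $\ell=2$ in case (b). Divide $[0,1)$ into $2^p\ell$ equal blocks. Call the middle third of each block its *window* and the outer thirds its *flanks*.

For block $l$, let $\tau_l$ be the continuous function that is one on the window, zero outside the block, and linear on the flanks. Let $\nu_l$ be a bounded function supported on the window with $\int\nu_l=0$ and $\int t\nu_l(t)\,dt=1$. Let $G_0(0)=1$, and let $G_0$ have slope $-1/2$ on flanks and slope zero on windows.

Given functions $A_l(z)$ and $y_l(z)$, let $T$ have mass $1/2$ at $1$ and density $1/2+\sum_lA_l(z)\nu_l(t)$ on $[0,1)$. Let
$$G(t|z)=G_0(t)\Big[1+\sum_l\{y_l(z)-1\}\tau_l(t)\Big].$$
The unperturbed hazards do not depend on $z$ and are at most one. Thus (A2)–(A5) hold whenever all $\|A_l\|_s$ and $\|y_l-1\|_r$ are below a small constant. Moreover,
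$$E(T\mid z)=3/4+\sum_lA_l(z).\tag{A.8}$$

No censoring occurs in windows, and $S(t|z)=1-t/2$ on flanks. For an outcome $o$ with $Y$ in block $l$, the ratio of its density to the unperturbed density therefore has the form
$$1+\{y_l(z)-1\}\phi_1(o)+y_l(z)A_l(z)\phi_2(o),\tag{A.9}$$
with fixed bounded functions $\phi_1,\phi_2$. The probability that $Y=1$ is unchanged.

**Cells and layers.** Choose a smooth function $\chi$, supported in $[-3/4,3/4]^p$, with $\sum_{j\in\mathbb Z^p}\chi(z-j)=1$. Choose a smooth $\varphi$ with values in $[0,1]$, supported in $(-1,1)^p$ and equal to one on $[-3/4,3/4]^p$. Put
$$\chi_j(z)=z_1\chi(z/h-j),\qquad\varphi_j(z)=\varphi(z/h-j).$$
Then $\sum_j\chi_j(z)=z_1$ and $\chi_j\varphi_j=\chi_j$. A linear combination of the $\chi_j$ or the $\varphi_j$ with coefficients bounded by one has Hölder norm $O(h^{-x})$ of any fixed order $x$.

Cell $j$ is $h\{j+(-1,1)^p\}\cap[0,1]^p$. The residue of $j$ modulo 2 divides the cells into $2^p$ *layers*, and cells within a layer are disjoint. Give each layer its own $\ell$ time blocks, numbered $1,\dots,\ell$ within the layer. Outside the cells of a layer, set $y_l=1$ and $A_l=0$ for its blocks.

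Inside cell $j$ we define two versions, $i=0$ and $i=1$, using an independent label for each cell. Each construction will satisfy
$$\sum_{l=1}^\ell A_l(z)=i\theta\chi_j(z)\quad\text{for every value of the label.}\tag{A.10}$$

**Case (a).** The label is $(y,a^0,a^1)$ from Lemma A.3, with $u_0$ small. On the cell, set $y_l(z)=y_l$ and $A_l(z)=\theta\chi_j(z)a_l^i$. The norm conditions hold because $r=0$ and $\theta\le ch^s$.

By (A.9), a product of at most $d$ densities is a polynomial of degree at most $d$ in $(y,y\circ a^i)$, with coefficients not depending on $i$. Hence (A.4) holds. The conditions of Lemma A.2 are met with $q=d$, $u=1/2$ and $\varepsilon\lesssim\theta$.

**Case (b).** The label is a uniform sign $\sigma$. Put $v=c_1h^\gamma$ with $c_1$ small, and then take $c\le c_1^2$ small. Thus
$$\theta/v\le(c/c_1)h^{\max(s,r)}\le v.$$
If $r\le s$, set
$$y_1=1+\sigma v\varphi_j,\quad y_2=1-\sigma v\varphi_j,\quad A_1=\tfrac12i\theta\chi_j(1-\sigma/v),\quad A_2=\tfrac12i\theta\chi_j(1+\sigma/v).$$
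If $r>s$, set
$$y_1=1-i\sigma\theta\chi_j/v,\quad y_2=1,\quad A_1=\sigma v\varphi_j+i\theta\chi_j,\quad A_2=-\sigma v\varphi_j.$$
In both cases the norm conditions hold. Using $\sigma^2=1$ and $\chi_j\varphi_j=\chi_j$, we find $Ey_l=1$ and $E(y_lA_l)=0$ for both $l$ and both $i$. By (A.9), condition (A.4) holds with $d=1$. The conditions of Lemma A.2 are met with $u\lesssim h^\gamma$ and $\varepsilon\lesssim\theta h^{-\gamma}$.

**The priors.** Prior $i$ uses version $i$ in every layer. By (A.8) and (A.10), every law in its support has $E(T\mid z)=3/4+i\theta z_1$. It therefore belongs to $\mathcal P(s,r)$.

Pass from prior 0 to prior 1 by switching one layer at a time. The intermediate laws need not satisfy (A1). At each step, condition on the labels of the other layers. Take as reference kernel the outcome law in which the current layer's blocks are unperturbed. Different layers use different blocks, so the relative density is (A.9) on the current layer's blocks and one elsewhere.

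Lemma A.2 applies to each step, with $2^p\kappa$ in place of $\kappa$. For small $c$ it bounds the TV distance by $2^{-p}/4$. Averaging over the conditioned labels and summing over the $2^p$ steps proves the lemma. The pooled version follows from the last assertion of Lemma A.2. ■

*Proof of Theorem 1.* Truncation and rounding change the averages by $O(1/n)$ in $L^1$, because the entries have bounded second moments. By Lemma A.1 and (A1), the i.i.d. vectors $e_k=\widehat b_k-\widehat\Sigma_k\beta$ satisfy
$$\|Ee_k\|\lesssim m^{-(s+r)/p},\qquad E\|e_k-Ee_k\|^4\lesssim m^{-2}.\tag{A.11}$$
Hence $E\|\widehat b-\widehat\Sigma\beta\|\lesssim n^{-1/2}+m^{-(s+r)/p}$.

By (A3), the eigenvalues of $\Sigma$ are uniformly bounded below. Also $E\|\widehat\Sigma-\Sigma\|\lesssim n^{-1/2}$. Thus $\widehat\Sigma$ is positive definite with bounded inverse outside an event of probability $O(n^{-1/2})$. Since $X^\top\beta\in[0,1]$ throughout the cube, $\beta\in[-1,1]^{p+1}$. This proves (i).

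Under the conditions of (ii), $\widetilde\beta-\beta=O_P(n^{-1/2})$. Define $\beta^\circ$ to be zero off $\mathcal A$, with
$$\beta^\circ_{\mathcal A}=\widehat\Sigma_{\mathcal{AA}}^{-1}\Big[\widehat b_{\mathcal A}-\frac\zeta2\big\{\operatorname{sgn}(\beta_j)/|\widetilde\beta_j|\big\}_{j\in\mathcal A}\Big].$$
This differs from the oracle estimator by $O_P(\zeta)=o_P(n^{-1/2})$. It is therefore root-$n$ consistent and has the correct signs with probability tending to one.

For $j\notin\mathcal A$, we have $2|(\widehat\Sigma\beta^\circ-\widehat b)_j|\,|\widetilde\beta_j|=O_P(1/n)$, which is below $\zeta$ with probability tending to one. On these events $\beta^\circ$ satisfies the optimality conditions of the strictly convex problem in Step 3 of Algorithm 1. It then equals $\widehat\beta_{\rm DAC}$, which proves (ii).

Under the conditions of (iii), $\sqrt nEe_1\to0$. By (A.11), Lyapunov's theorem applies to $K^{-1/2}\sum_k\sqrt m(e_k-Ee_k)$ along every subsequence on which the bounded sequence $\Xi_n$ converges. Together with (ii), this proves (iii). ■

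*Proof of Theorem 2.* Either hypothesis of the theorem provides a constant $M'$ such that every undetectable $\theta$ satisfies $\sqrt n\theta\le M'$ for large $n$.

(i) Apply Lemma A.4(a) with $d=1$ and $h=(\kappa/m)^{1/p}$, where $\kappa=\frac12\min\{1,(c/M')^2\}$. Then
$$c\min\{\kappa^{s/p}\sqrt n\,m^{-s/p},\ (B/m+\kappa)^{-1/2}\}\le M'.$$
The first entry tends to infinity, because $\sqrt n\,m^{-s/p}=(K/n^{\alpha^*})^{s/p}$. Hence $B/m+\kappa\ge(c/M')^2$ for large $n$, and so $B/m\ge\kappa$.

(ii) Fix $0<\eta'<\alpha-\alpha^*$. Apply Lemma A.4(b) with $\kappa=n^{-\eta'}$ and $q\ge1/\eta'$. Then $n\kappa^q\le1\le KB$, and
$$\sqrt n\,h^{s+r}=(\kappa K/n^{\alpha^*})^{(s+r)/p}\to\infty.$$
It follows that $2B/(mh^{2\gamma})+\kappa\ge(c/M')^2$ for large $n$. Since $\kappa\to0$,
$$B\gtrsim mh^{2\gamma}=m^{1-2\gamma/p}n^{-2\gamma\eta'/p}.$$
As $m\asymp n^{1-\alpha}$ and $\eta'$ can be arbitrarily small, the result follows. ■

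*Proof of Theorem 3.* **Lower bound.** Choose $d$ with $s/(pd)\le\eta$. Lemma A.4(a) with $\kappa=n^{-1/d}$ gives
$$R_n(K,B)\gtrsim\min\{m^{-s/p}n^{-\eta},(KB)^{-1/2}\}.$$
Its pooled version gives $R_n(K,B)\gtrsim n^{-s/p-\eta}$. Finally, compare the unperturbed law with the law in which a single block has $A_l(z)=\theta z_1$. By (A.9), the KL divergence between the samples is $O(n\theta^2)$. Hence $R_n(K,B)\gtrsim n^{-1/2}$.

**Upper bound.** In view of Theorem 1(i), it suffices to attain
$$n^{-1/2}+n^{-s/p}+\{\log n/(KB)\}^{1/2}.\tag{A.12}$$
Take corner cubes $I_0,\dots,I_p\subset[0,1]^p$ of side $x$, located at the origin and at the $p$ unit vectors. Here
$$x^p=c\min\{1,B/(m\log n)\}$$
with $c$ small. Each site sends its records with $Z\in\bigcup_jI_j$. It reports $Z$ on a regular grid of its cube and $Y$ on a regular grid of $[0,1)$, together with $\delta$ and the indicator of $Y=1$. Both grids have mesh at most $n^{-2/\min(s,1)}$, and a record costs $O(\log n)$ bits.

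A site's expected number of such records is at most $(p+1)LcB/\log n$. Since $B/\log n\ge(\log n)^2$, Chernoff's inequality shows that all sites stay within budget except with probability $O(1/n)$. A site that reaches its budget stops sending.

The coordinator replaces each reported $Z$, and each reported $Y<1$, by a uniform draw from its grid cell. Let $\bar\lambda(t|z)$ be the average of $\lambda(\cdot|z)$ over the time bin containing $t$. The probability of being at risk varies by a factor $1+O(n^{-2})$ over a time bin, and $\lambda(t|\cdot)$ varies by $O(n^{-2})$ over a covariate cell. The resulting records therefore have a bounded cause-specific hazard of censoring, and cause-specific hazard of failure $\bar\lambda+O(n^{-2})$.

Replacing the latter hazard by $\bar\lambda$ changes the law of the sample by $O(1/n)$ in TV distance. We may thus assume that the records come from a model with conditionally independent censoring and failure hazard $\bar\lambda$. This hazard satisfies (A5), and its regression function is $X^\top\beta+O(n^{-2})$.

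Let $N_j$ be the number of records in $I_j$. Rescale this cube to $[0,1]^p$ and compute the synthetic responses (2). Let $\bar Y_j^*$ and $\bar X_j$ be the third-fold means, with $X$ on its original scale. Conditionally on $N_j$, Lemma A.1 applies with a larger fixed $L$. After rescaling, the remainder in (A.2) gains a factor $x^s$ on the event $\rho(z)\le1$. The complementary event has probability $O(e^{-c'N_j})$ for some $c'>0$. Hence
$$E\big(|\bar Y_j^*-\bar X_j^\top\beta|\ \big|\ N_j\big)\lesssim N_j^{-1/2}+x^sN_j^{-s/p}.$$
By Chebyshev's inequality, $N_j\ge nx^p/(2L)$ except with probability $O\{(nx^p)^{-1}\}$. On that event the right side is $O\{(nx^p)^{-1/2}+n^{-s/p}\}$.

For small $c$, the matrix with rows $\bar X_j^\top$ is uniformly invertible, since the $p+1$ corners are affinely independent. Solve the equations $\bar X_j^\top\widehat\beta=\bar Y^*_j$ and truncate the coordinates to $[-1,1]$. The risk is $O\{(nx^p)^{-1/2}+n^{-s/p}\}$, which gives (A.12). ■

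*Proof of Theorem 4.* The lower bounds used three properties of the family in Lemma A.4: validity under small norms, a regression function equal to a constant plus $\sum_lA_l$, and the form (A.9). We give a family with these properties for the median.

Let the blocks partition $[0,1/2)$, and let $b$ be the length of a window. Set $\lambda(t|z)=1-A_l(z)/b$ on window $l$, and $\lambda(t|z)=1$ elsewhere. Put
$$H(t|z)=e^{-2t}\Big[1+\sum_l\{y_l(z)-1\}\tau_l(t)\Big],\qquad\mu=-\partial_t\log H-\lambda.$$
Both unperturbed hazards equal one. Since $r\le s$, conditions (A2)–(A5) hold when $\|A_l\|_s$ and $\|y_l-1\|_r$ are small.

The densities of observed failures and censorings are $H\lambda$ and $-\partial_tH-H\lambda$. On window $l$ they equal $e^{-2t}y_l(1\mp A_l/b)$, and on the flanks they are affine in $y_l$. They are unperturbed after time $1/2$. Thus (A.9) holds.

For $t\ge1/2$, the cumulative failure hazard is $t-\sum_lA_l(z)$. Since $1/2<\log2<1$, the conditional median of $T$ is exactly $\log2+\sum_lA_l(z)$ for small perturbations. Lemma A.4 and the lower-bound proofs now apply without further change. ■
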